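\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\HS}{\mathcal L_2^0}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\esssup}{ess\,sup}

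\begin{document}

\title{Monotone singular backward stochastic Volterra integral equations\\ with scalar kernels in infinite dimensional spaces:\\ an exact criterion for uniform well-posedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study backward stochastic Volterra integral equations (BSVIEs) in a Gelfand triple. The generator is monotone, coercive and unbounded, and it depends on $Y(s)$ and $Z(s,t)$ through two deterministic scalar kernels $k$ and $\ell$. The kernels may be singular and need not be of convolution type. For generators of linear growth in Hilbert triples, we prove that the equations are well-posed, with an energy estimate that is uniform over all generators with given monotonicity constants, if and only if one deterministic scalar inequality holds for some weight.

For convolution kernels, under a positivity assumption which every completely positive $k$ satisfies, polynomial growth is allowed and the criterion becomes explicit. It holds on all horizons exactly when $\ell$ has finite energy relative to $k$ and, if $k(0+)$ is finite, $\theta\,\ell(0+)^2<k(0+)$. Here $\theta$ measures the dependence of the generator on $Z$. This is the super-parabolicity condition for equations with memory. Backward stochastic $p$-Laplace and porous medium equations with memory are covered.
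\end{abstract}

\section{Introduction}

Fix a horizon $T>0$ and separable real Hilbert spaces $H$ and $U\ne\{0\}$. Let $V$ be a separable reflexive Banach space, continuously and densely embedded in $H$, so that $V\subset H\subset V^*$. Write $\HS$ for the Hilbert--Schmidt operators from $U$ to $H$. Let $W$ be a cylindrical Brownian motion on $U$, let $\F=\{\mathcal F_t\}$ be its augmented natural filtration, and put $\E_t=\E[\,\cdot\,|\mathcal F_t]$.

We are concerned with the backward stochastic Volterra integral equation (BSVIE)
\begin{equation}\label{main}
\left\{\begin{aligned}
&Y(t)=F\Big(t,\ \E_t\int_t^Tk(t,s)Y(s)ds,\ \int_t^T\ell(t,s)Z(s,t)ds\Big),\\
&Y(t)=\E Y(t)+\int_0^tZ(t,s)dW(s),\qquad t\in[0,T],
\end{aligned}\right.
\end{equation}
where $k$ and $\ell$ are real deterministic kernels. We denote the second and third arguments of $F$ by $P(t)$ and $Q(t)$. The random generator $F(t,\cdot,\cdot)$ maps $V\times\HS$ into $V^*$, so it may be a nonlinear differential operator. In place of a Lipschitz condition it satisfies the one-sided bound
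\begin{equation}\label{mono}
2\la F(t,y,z)-F(t,\bar y,\bar z),y-\bar y\ra\le c\,|y-\bar y|_H^2+\theta\,|z-\bar z|_{\HS}^2 .
\end{equation}
Three special cases explain the form of \eqref{main}.

\begin{itemize}
\item If $F(t,y,z)=\psi(t)-A(t)^*y+B(t)^*z$ with bounded $A$ and $B$, then \eqref{main} says that $(Y,Z)$ is an adapted M-solution of
$$Y(t)=\psi(t)+\int_t^T\big[-k(t,s)A(t)^*Y(s)+\ell(t,s)B(t)^*Z(s,t)\big]ds-\int_t^TZ(t,s)dW(s).$$
This is the adjoint equation of stochastic Volterra control. The form \eqref{main} keeps its meaning when $A$ and $B$ are unbounded.

\item With $N(t,s)=\int_s^Tk(t,r)Z(r,s)dr$, the process $P$ solves
$$P(t)=\int_t^Tk(t,s)F(s,P(s),Q(s))ds-\int_t^TN(t,s)dW(s).$$
If $\ell=k$, then $Q(s)=N(s,s)$. The generator then depends on the diagonal, as in Hern\'andez--Possama\"i \cite{HP}.

\item If $k=\ell=1$, the last equation is a backward stochastic evolution equation.
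\end{itemize}

BSVIEs go back to Lin \cite{Lin} and Yong \cite{Y06}, and M-solutions to Yong \cite{Y08}. Hilbert-valued equations were studied by Anh--Grecksch--Yong \cite{AGY}, and singular convolution kernels by Hamaguchi \cite{H21}. Our starting point is the paper of Wang--Zheng \cite{WZ}. They solve Hilbert-valued BSVIEs with singular non-convolution kernels, with materials with memory as the intended application. Later developments include mean-field equations \cite{AM} and the lifted adjoint equations of \cite{H25}. In these works the generator is Lipschitz in the state space. Concave moduli of continuity are allowed in \cite{WZh}. In \cite{WZ}, a differential operator enters only through its resolvent family, so it has to be linear, deterministic and autonomous.

For $k=\ell=1$ these restrictions are removed by the variational method of Krylov--Rozovskii \cite{KR}. Backward versions are due to Bensoussan \cite{B} and M\'arquez-Dur\'an--Real \cite{MR}; see also Pardoux \cite{Par}. There It\^o's formula for $|P|^2$ turns \eqref{mono} into an estimate when $\theta<1$, which is the super-parabolicity condition. The constant in that estimate depends on the generator only through $c$ and $\theta$, and this is what makes degenerate and superlinear operators accessible.

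Deterministic Volterra equations with monotone operators and kernels of positive type have a classical theory \cite{BB,GLS,NS}. Liu--R\"ockner--da Silva \cite{LRS1,LRS2} treat forward time-fractional monotone equations with additive noise. Kim--Kim--Lim \cite{KKL} treat forward time-fractional equations with linear principal part and gradient noise. We know of no monotonicity theory for BSVIEs. The following example shows why one is needed.

\begin{example}\label{ex0}
Consider heat conduction with memory, with a random conductivity $A$ and transport noise:
$$X(t)=x_0+\int_0^tk(t-s)\dv\big(A(s,x)\nabla X(s)\big)ds+\int_0^t\sigma(s,x)\cdot\nabla X(s)\,dW(s).$$
This is the stochastic evolutionary integral equation of \cite{WZ}, except that there is no resolvent family and the noise coefficient is unbounded. Random conductivities arise as soon as a nonlinear law is linearized along an optimal state. The formal adjoint equation is \eqref{main} with $\ell=1$ and $F(t,y,z)=\psi(t)+\dv(A^{\top}\nabla y-\sigma z)$.
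\end{example}

We therefore ask: \emph{for which kernels does monotonicity give well-posedness, and what replaces the condition $\theta<1$?} Our results are as follows.

\begin{itemize}
\item \emph{General kernels} (Theorem \ref{T1}). Assume only the integrability condition (H2.1) below, and consider monotone coercive generators of linear growth in Hilbert triples. Then \eqref{main} is well-posed for all of them, with a common constant in the energy estimate, if and only if the deterministic weighted inequality \eqref{W} holds.

\item \emph{Convolution kernels} (Theorem \ref{T2}). Under the positivity assumption (H2.2), general $V$ and polynomial growth are allowed. The criterion then holds on all horizons if and only if $\ell$ has finite energy relative to $k$ and $\theta\kappa<1$. For $\ell$ of finite energy, $\kappa=\ell(0+)^2/k(0+)$ if $k(0+)<\infty$, and $\kappa=0$ otherwise. In Example \ref{ex0} the criterion reads $\theta<k(0+)$, so a singular memory kernel removes the restriction on $\theta$.

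\item \emph{Ill-posedness} (Proposition \ref{P1}). Assume (H2.2). If $\theta\kappa>1$, with $\kappa$ given by \eqref{kappa}, some linear equation with constant coefficients has no solution. If $\ell$ does not have finite energy, then on long enough horizons there is not even a uniform bound for $Q$ in terms of the free term.
\end{itemize}

The necessity statements in the first two items concern the uniform estimate, and not the solvability of each single equation. Our kernels are scalar, and our generator does not depend on $Z(t,s)$ for $s>t$. Thus the Lipschitz theorem of \cite{WZ} is not a special case of ours.

Notation and the assumptions on the kernels are in Section 2. The three results are proved in Section 3. Section 4 gives examples, and Section 5 concludes.

\section{Preliminaries}

Let $p\ge2$ and $p'=p/(p-1)$. We use the following spaces of progressively measurable processes:
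$$\cV=L^p_\F(0,T;V),\quad \cH=L^2_\F(0,T;H),\quad \cV^*=L^{p'}_\F(0,T;V^*),\quad \cG=L^2_\F(0,T;\HS).$$
The norms of $H$, $\HS$ and $\R^n$ are written $|\cdot|$. Their inner products and the duality of $V^*$ with $V$ are written $\la\cdot,\cdot\ra$. We fix a unit vector $e\in U$ and write $W_e$ for the corresponding scalar Brownian motion. Constants $C$ may change between occurrences.

For deterministic $\zeta\in L^2(0,T)$, scalar or vector valued, put
$$K\zeta(t)=\int_t^Tk(t,s)\zeta(s)ds,\qquad \Lambda\zeta(t)=\int_t^T\ell(t,s)\zeta(s)ds.$$

\noindent\textbf{(H2.1)} The kernels are measurable on $\{0\le t<s\le T\}$, the kernel $|k|$ defines a bounded operator on $L^2(0,T)$, and $\esssup_t\int_t^T\ell(t,s)^2ds<\infty$.

\medskip
This includes the classes $k\in L^2(\Delta^*)$ and $|\ell|\in\mathscr L^2(\Delta^*)$ of \cite{WZ}, without their partition condition. For $Y\in\cH$, define $Z$ by the second line of \eqref{main}, and let $\cP Y$ and $\cQ Y$ be the second and third arguments of $F$ there. The operators $\cP:\cH\to\cH$ and $\cQ:\cH\to\cG$ are bounded, and stochastic Fubini gives
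\begin{equation}\label{PQ}
\cP Y(t)=K[\E Y](t)+\int_0^tK[Z(\cdot,s)](t)\,dW(s),\qquad \cQ Y(s)=\Lambda[Z(\cdot,s)](s).
\end{equation}

For convolution kernels we use the next assumption. A hat denotes the Laplace transform.

\medskip
\noindent\textbf{(H2.2)} We have $k(t,s)=k(s-t)$ and $\ell(t,s)=\ell(s-t)$, with $\ell\in L^2_{\rm loc}[0,\infty)$. For some $\beta_0$, the function $e^{-\beta_0t}k(t)$ is integrable on $\R_+$ and $\hat k$ has no zeros in $\re\lambda\ge\beta_0$. Moreover, $\Phi=1/\hat k$ satisfies
$$\Phi_*(\beta):=\inf_{\re\lambda\ge\beta}\re\Phi(\lambda)\to\infty\qquad(\beta\to\infty).$$

Assumption (H2.2) implies (H2.1) for every $T$. The function $\Phi$ has positive real part on a half-plane. By Carath\'eodory's inequality we may therefore enlarge $\beta_0\ge1$ so that
\begin{equation}\label{Phi}
\re\Phi(\lambda)\ge1,\qquad |\Phi(\lambda)|\le C|\lambda|^2/\re\lambda,\qquad \re\lambda\ge\beta_0 .
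\end{equation}
We work in one of two settings:
\begin{itemize}
\item[(S1)] (H2.1) holds, $V$ is a Hilbert space and $p=2$;
\item[(S2)] (H2.2) holds, and $V$ and $p\ge2$ are arbitrary.
\end{itemize}
In both settings $\cP$ is bounded on $\cV$ and on $\cV^*$. We extend $\cQ$ by duality. For $Y\in\cV^*$ and $Q\in\cG$, the equality $\cQ Y=Q$ means that
\begin{equation}\label{dual}
\E\int_0^T\la Q,g\ra dt=\E\int_0^T\Big\la Y(t),\int_0^t\ell(s,t)g(s)dW(s)\Big\ra dt
\end{equation}
for all $g=\chi\,v\otimes u$, where $\chi$ is a bounded progressive scalar process, $v\in V$ and $u\in U$. These $g$ are total in $\cG$, and the stochastic integral belongs to $\cV$. For $Y\in\cH$ this agrees with \eqref{PQ}. In (S1) the martingale representation holds in the Hilbert space $V^*$, and \eqref{dual} says exactly that $Q(t)=\int_t^T\ell(t,s)Z(s,t)ds$.

We shall often change weights with the identity
\begin{equation}\label{ibp}
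\int_s^T\phi f\,dt=\phi(s)G(s)+\int_s^T\phi'G\,dt,\qquad G(t)=\int_t^Tf\,dr,
\end{equation}
valid for integrable $f$ and absolutely continuous $\phi$.

For the rest of this section assume (H2.2). For $\beta\ge\beta_0$ and $\zeta\in L^2(0,T)$, extended by zero, Plancherel's theorem gives
\begin{equation}\label{N}
N_\beta(\zeta):=2\int_0^Te^{2\beta t}\zeta\,K\zeta\,dt=\frac1\pi\int_\R\re\hat k(\beta+i\omega)\,|\hat\zeta(-\beta+i\omega)|^2d\omega\ \ge0 .
\end{equation}
Applying this to $\zeta\mathbf 1_{(s,T)}$ and using \eqref{ibp}, we see that $N_\beta(\zeta)$ is nondecreasing in $\beta$. Let $u=(e^{-\beta\cdot}k)*(e^{\beta\cdot}\zeta)$. Since $\re\hat k=|\hat k|^2\re\Phi$,
\begin{equation}\label{gain}
N_\beta(\zeta)\ge2\Phi_*(\beta)\|u\|_{L^2(\R_+)}^2\ge2\Phi_*(\beta)\int_0^Te^{2\beta t}|K\zeta|^2dt .
\end{equation}
We also have $\hat\zeta(\lambda)=\Phi(\lambda+2\beta)\hat u(\lambda+\beta)$. Together with \eqref{Phi} and the Cauchy--Schwarz inequality, this yields
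\begin{equation}\label{point}
|\hat\zeta(\lambda)|^2\le C\beta N_\beta(\zeta),\qquad |\lambda|\le\beta/2,
\end{equation}
with $C$ independent of $\beta$ and $\zeta$.

We say that $\ell$ has \emph{finite energy} (relative to $k$) if for every $T>0$ there is $\beta\ge\beta_0$ such that
$$\kappa_\beta(T):=\sup\Big\{\Big(\int_0^T\ell\zeta\,dt\Big)^2:\ \zeta\in L^2(0,T),\ N_\beta(\zeta)\le1\Big\}<\infty .$$
Finally, put $\hat\ell(\mu)=\int_0^1e^{-\mu t}\ell(t)dt$ and
\begin{equation}\label{kappa}
\kappa=\limsup_{\mu\to\infty}\frac{\mu\,\hat\ell(\mu)^2}{\hat k(\mu)},\qquad k(0+)=\lim_{\mu\to\infty}\mu\hat k(\mu),\qquad \ell(0+)=\lim_{\mu\to\infty}\mu\hat\ell(\mu).
\end{equation}
The last two limits equal the ordinary right limits when these exist. We shall see that $k(0+)$ always exists in $(0,\infty]$. By \eqref{Phi}, the choice of the upper limit of integration in $\hat\ell$ does not affect \eqref{kappa}.

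\section{Monotone singular backward stochastic Volterra systems}

Section 3.1 treats general kernels. Section 3.2 evaluates the criterion for convolution kernels, and Section 3.3 shows what goes wrong when it fails.

\subsection{Well-posedness of monotone BSVIEs}

An \emph{adapted M-solution} of \eqref{main} is a process $Y\in\cV^*$ such that $P=\cP Y\in\cV$, $Q=\cQ Y\in\cG$ and $Y=F(\cdot,P,Q)$. Given $c,\theta\ge0$, we assume the following.

\medskip
\noindent\textbf{(H3.1)} The map $F:[0,T]\times\Omega\times V\times\HS\to V^*$ is jointly measurable, with the progressive $\sigma$-field on $[0,T]\times\Omega$. It is weakly continuous along lines in $(y,z)$ and satisfies \eqref{mono}. There are $\delta,C_F>0$ and nonnegative $h,h_1\in L^1_\F(0,T;\R)$ such that
\begin{align}
2\la F(t,y,z),y\ra&\le h(t)-\delta\|y\|_V^p+c|y|^2+\theta|z|^2,\label{coer}\\
\|F(t,y,z)\|_{V^*}^{p'}&\le h_1(t)+C_F\big(\|y\|_V^p+|z|^2\big).\label{growth}
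\end{align}

The condition on the kernels is the following one.

\medskip
\noindent\textbf{(W)} There are $\e>0$ and a measurable function $\rho$ on $[0,T]$, lying between two positive constants, such that for a.e. $s$ and all scalar $\zeta\in L^2(0,T)$,
\begin{equation}\label{W}
\int_s^T\rho\,\big[2\zeta\,K\zeta-(c+\e)|K\zeta|^2\big]dt\ \ge\ (\theta+\e)\rho(s)\,|\Lambda\zeta(s)|^2 .
\end{equation}

\begin{remark}\label{shift}
Let $F$ satisfy (H3.1) and let $(Y_0,P_0,Q_0)\in\cV^*\times\cV\times\cG$. By Young's inequality and \eqref{growth}, the generator $F(t,P_0(t)+y,Q_0(t)+z)-Y_0(t)$ satisfies (H3.1) with constants $c+\eta$ and $\theta+\eta$, for every $\eta>0$. Condition (W) persists under this change when $\eta<\e$. Hence free terms may be added to $Y$, $P$ and $Q$ in \eqref{main}.
\end{remark}

Here is the main result.

\begin{theorem}\label{T1}
Let {\rm(H2.1)} hold and let $c,\theta\ge0$. The following statements are equivalent.
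\begin{itemize}
\item[\rm(a)] Condition {\rm(W)} holds.
\item[\rm(b)] There is a constant $C$ with the following property. For every triple in which $V$ is a Hilbert space, and every $F$ satisfying {\rm(H3.1)} with $p=2$, equation \eqref{main} has a unique adapted M-solution, and
\begin{equation}\label{est}
\E\int_0^T\Big(|P|^2+|Q|^2+|\la Y,P\ra|+\delta\|P\|_V^p\Big)dt\le C\,\E\int_0^Th\,dt .
\end{equation}
\item[\rm(c)] There is a constant $C$ such that \eqref{est} holds for every adapted M-solution, whenever $V=H=\R^n$ for some $n$, $p=2$, and $F$ is affine and satisfies {\rm(H3.1)}.
\end{itemize}
If {\rm(H2.2)} and {\rm(W)} hold, then {\rm(b)} holds for every $V$ and every $p\ge2$.

Under {\rm(W)}, in either setting, the solutions for two generators $F,\bar F$ satisfying {\rm(H3.1)} obey
\begin{equation}\label{stab}
\E\int_0^T\big(|P-\bar P|^2+|Q-\bar Q|^2\big)dt\le C\,\E\int_0^T\big\la (F-\bar F)(t,\bar P,\bar Q),P-\bar P\big\ra^+dt,
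\end{equation}
where $C$ depends only on $k,\ell,c,\theta,T$.
\end{theorem}

The proof rests on three lemmas. The first takes the place of It\^o's formula. When (W) holds, we write $c'=c+\e$, $\theta'=\theta+\e$, and
$$(u,v)=\E\int_0^T\rho\,\la u,v\ra dt,\qquad \|u\|^2=(u,u).$$

\begin{lemma}\label{L1}
Assume {\rm(W)} and either {\rm(S1)} or {\rm(S2)}. Let $Y\in\cH$, or let $Y\in\cV^*$ with $\cP Y\in\cV$. Then $\cQ Y$ exists in $\cG$, and
\begin{equation}\label{EI}
2(Y,\cP Y)\ge c'\|\cP Y\|^2+\theta'\|\cQ Y\|^2 .
\end{equation}
In the second case there are $Y^m\in\cV$ such that $(Y^m,\cP Y^m,\cQ Y^m)\to(Y,\cP Y,\cQ Y)$ in $\cV^*\times\cV\times\cG$.
\end{lemma}

\begin{proof}
Let $Y\in\cH$. Denote the left side of \eqref{W} by $I_s(\zeta)$, summed over coordinates when $\zeta$ is vector valued. By \eqref{PQ} and the It\^o isometry,
$$2(Y,\cP Y)-c'\|\cP Y\|^2=I_0(\E Y)+\E\int_0^TI_s\big(Z(\cdot,s)\big)ds .$$
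Letting $s\downarrow0$ in \eqref{W} gives $I_0\ge0$. Moreover $I_s(Z(\cdot,s))\ge\theta'\rho(s)|\cQ Y(s)|^2$. This proves \eqref{EI} on $\cH$.

Now let $Y\in\cV^*$ with $\cP Y\in\cV$. We first find $Y^m\in\cV$ with $Y^m\to Y$ in $\cV^*$ and $\cP Y^m\to\cP Y$ in $\cV$.

In (S1), let $A_0$ be the positive self-adjoint operator on $H$ whose form is the inner product of $V$. Take $Y^m=\mathbf 1_{[0,m]}(A_0)Y$. These projections map $V^*$ into $V$ and commute with $\cP$. They converge strongly to the identity on $V$ and on $V^*$.

In (S2), put $\mathcal T_\varphi Y(t)=\E_t\int_t^T\varphi(s-t)Y(s)ds$. Then $\mathcal T_\varphi\mathcal T_\psi=\mathcal T_{\varphi*\psi}$ and $\cP=\mathcal T_k$. Let $\varphi_m(t)=m^4t^3e^{-mt}/6$. This is an approximate identity, so $\mathcal T_{\varphi_m}\to I$ strongly on $\cV$ and on $\cV^*$. By \eqref{Phi}, $\Phi\hat\varphi_m=O(|\lambda|^{-2})$ on $\re\lambda\ge\beta_0$. Hence
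\begin{equation}\label{deconv}
\varphi_m=\sigma_m*k\quad\text{for a continuous function }\sigma_m\text{ on }[0,\infty).
\end{equation}
Therefore $Y^m=\mathcal T_{\varphi_m}Y=\mathcal T_{\sigma_m}\cP Y$ lies in $\cV$ and has the required properties.

Apply \eqref{EI} to $Y^m-Y^{m'}\in\cH$. It shows that $\cQ Y^m$ is a Cauchy sequence in $\cG$. Its limit satisfies \eqref{dual}, and \eqref{EI} passes to the limit.
\end{proof}

In the next two lemmas $V=H$ is finite dimensional and $p=2$. For $Y\in\cH$ with $P=\cP Y$ and $Q=\cQ Y$, define the defect
$$D=2\la Y,P\ra-c|P|^2-\theta|Q|^2 .$$
Every process solves a monotone affine equation whose data are controlled by $D^+$.

\begin{lemma}\label{L2}
For every $Y\in\cH$ there are affine generators $F_M$, $M\ge1$, with bounded linear parts, for which $Y$ is an adapted M-solution. They satisfy {\rm(H3.1)} with functions $h_M$ such that
$$\limsup_{M\to\infty}\E\int_0^Th_M\,dt\le\E\int_0^TD^+dt .$$
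If $\theta=0$, they do not depend on $z$. If $P\ne0$ a.e., then also
$$\limsup_{M\to\infty}\E\int_0^T|F_M(t,0,0)|^2dt\le\E\int_0^T\big(D^+/|P|\big)^2dt .$$
\end{lemma}

\begin{proof}
Let $\Gamma=\{|P|\ge1/M,\ |Y|+|P|+|Q|\le M\}$. On $\Gamma$, put $u=P/|P|^2$ and $R=Y-\la Y,P\ra u$, so that $R\perp P$. With $r=\la u,y\ra$, define
$$F^0(t,y,z)=\frac c2y+\theta\Big(\la Q,z\ra-\frac r2|Q|^2\Big)u+\Big(D^+-\frac r2|D|\Big)u+rR-\la R,y\ra u .$$
At $(y,z)=(P,Q)$ we have $r=1$, and so $F^0=\frac12(c|P|^2+\theta|Q|^2+D)u+R=Y$. For general $(y,z)$,
$$2\la F^0,y\ra=c|y|^2+\theta\big(2r\la Q,z\ra-r^2|Q|^2\big)+2rD^+-r^2|D|\le c|y|^2+\theta|z|^2+D^+ .$$
The same computation without the constant term $D^+u$ gives \eqref{mono}.

Off $\Gamma$, put $F^0=Y+m(P-y)$, where $m=M$ if $|P|<1/M$ and $m=1$ otherwise. Then $2\la F^0,y\ra\le|Y|^2/m+m|P|^2$.

Finally let $F_M=F^0+(P-y)/M$. It satisfies (H3.1) with $\delta=1/M$ and
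$$h_M=D^+\mathbf 1_\Gamma+\big(|Y|^2/m+m|P|^2\big)\mathbf 1_{\Gamma^c}+|P|^2/M .$$
On $\{|P|<1/M\}$ the middle term is at most $(|Y|^2+1)/M$. On the rest of $\Gamma^c$ its integral tends to zero by dominated convergence.

For the last assertion, $|F^0(t,0,0)|$ equals $D^+/|P|$ on $\Gamma$ and is at most $|Y|+|P|+1$ off $\Gamma$. If $P\neq0$ a.e., then $\Gamma^c$ decreases to a null set.
\end{proof}

The third lemma makes the defect almost deterministic by raising the dimension of the state. Let $f(t,s)$, $0<s<t<T$, be a deterministic square integrable function with values in some $\R^m$. Put $Kf(t,s)=K[f(\cdot,s)](t)$ and $q_f(s)=\Lambda[f(\cdot,s)](s)$, and define
$$d_f(t)=\int_0^t\big(2\la f,Kf\ra-c|Kf|^2\big)(t,s)\,ds-\theta|q_f(t)|^2,\qquad
n_f=\int_0^T\!\!\int_0^t|Kf|^2dsdt+\int_0^T|q_f|^2dt .$$

\begin{lemma}\label{L3}
Divide $(0,T)$ into $n$ equal intervals $J_1,\dots,J_n$. Let $Y$ be the $\R^{mn}$-valued process with components
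$$Y^j(t)=\int_0^t\mathbf 1_{J_j}(s)f(t,s)\,dW_e(s).$$
Then $|Q|=|q_f|$ and $\E\int_0^T(|P|^2+|Q|^2)dt=n_f$. As $n\to\infty$, we have $D\to d_f$ in $L^1((0,T)\times\Omega)$. If $f$ and $Kf$ are bounded, then $D-d_f\to0$ in $L^2((0,T)\times\Omega)$.
\end{lemma}

\begin{proof}
By \eqref{PQ}, $P^j(t)=\int_0^t\mathbf 1_{J_j}(s)Kf(t,s)dW_e(s)$ and $Q^j=\mathbf 1_{J_j}\,q_f\otimes e$. This gives the first two assertions, and also $\E D(t)=d_f(t)$. For fixed $t$, the pairs $(Y^j(t),P^j(t))$ are independent centered Gaussian vectors, and $Q(t)$ is deterministic. Hence
$$\operatorname{Var}D(t)\le C\sum_j\Big(\int_{J_j\cap(0,t)}\big(|f|^2+|Kf|^2\big)(t,s)\,ds\Big)^2 .$$
The right side tends to zero for a.e. $t$. Its square root is at most $C\int_0^t(|f|^2+|Kf|^2)(t,s)ds$. Dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
In Steps 1--3 we assume (W) and work in either setting. On $\cV^*\times\cV\times\cG$ consider the continuous quadratic form
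$$\cE(Y,P,Q)=2(Y,P)-c\|P\|^2-\theta\|Q\|^2 .$$

\emph{Step 1: estimates and uniqueness.} Let $Y$ be a solution, and define $D$ as above. Lemma \ref{L1} gives $\E\int_0^T\rho D\,dt\ge\e(\|P\|^2+\|Q\|^2)$. Therefore
$$\e\big(\|P\|^2+\|Q\|^2\big)+\E\int_0^T\rho\,(h-D)\,dt\le\E\int_0^T\rho h\,dt .$$
By \eqref{coer}, $h-D\ge\delta\|P\|_V^p\ge0$, and so $|D|\le h+(h-D)$. This proves \eqref{est}.

For two solutions, Lemma \ref{L1} and \eqref{mono} give
$$\e\big(\|P-\bar P\|^2+\|Q-\bar Q\|^2\big)\le\cE(Y-\bar Y,P-\bar P,Q-\bar Q)\le2\big((F-\bar F)(\cdot,\bar P,\bar Q),P-\bar P\big).$$
This proves \eqref{stab}. Uniqueness follows, since $Y=F(\cdot,P,Q)$.

\emph{Step 2: an approximate equation.} By \eqref{EI}, $\cP$ is accretive on $\cH$ for the weighted inner product. So $R_n=(\cP+1/n)^{-1}$ is bounded on $\cH$. Let $n$ be so large that $c\,(1/c'+1/(2n))\le1$. For $P\in\cH$ and $Y=R_nP$, we get
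\begin{equation}\label{EIn}
2(Y,P)\ge c'\|\cP Y\|^2+2n\|Y/n\|^2+\theta'\|\cQ Y\|^2\ge c\|P\|^2+\theta'\|\cQ Y\|^2 .
\end{equation}
Define a map from $\cV\times\cG$ to its dual by
$$\mathcal N(P,Q)=\big(R_nP-F(\cdot,P,Q),\ \theta'(Q-\cQ R_nP)\big).$$
It is hemicontinuous by (H3.1) and dominated convergence. Let $\mathcal N_0$ be the same map with $F=0$. Inequality \eqref{EIn} gives
$$2\big(\mathcal N_0(P,Q),(P,Q)\big)\ge c\|P\|^2+\theta'\|Q\|^2+\theta'\|Q-\cQ R_nP\|^2 .$$
Hence $\mathcal N$ is monotone by \eqref{mono}. By \eqref{coer},
\begin{equation}\label{coerN}
2\big(\mathcal N(P,Q),(P,Q)\big)\ge\e\|Q\|^2+\E\int_0^T\rho\,\big(\delta\|P\|_V^p-h\big)dt .
\end{equation}
The Browder--Minty theorem \cite[Theorem 26.A]{Z} states that a monotone, hemicontinuous and coercive map from a separable reflexive Banach space to its dual is surjective. So $\mathcal N$ has a zero $(P_n,Q_n)$. With $Y_n=R_nP_n\in\cH$, we have
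$$Y_n=F(\cdot,P_n,Q_n),\qquad P_n=\cP Y_n+Y_n/n,\qquad Q_n=\cQ Y_n .$$

\emph{Step 3: passage to the limit.} By \eqref{coerN} and \eqref{growth}, $X_n=(Y_n,P_n,Q_n)$ is bounded in $\cV^*\times\cV\times\cG$. Along a subsequence it converges weakly to some $X=(Y,P,Q)$. Then $P=\cP Y$, and $Q=\cQ Y$ by \eqref{dual}.

Take $Y^m\in\cV$ from Lemma \ref{L1}. If $m=m(n)$ tends to infinity slowly enough, then
$$\tilde X_n=\big(Y^m,\ \cP Y^m+Y^m/n,\ \cQ Y^m\big)\to X\quad\text{strongly}.$$
By \eqref{EIn}, $\cE(X_n-\tilde X_n)\ge0$. Expanding the quadratic form gives $\liminf\cE(X_n)\ge\cE(X)$.

Let $u\in\cV$ and $X'=(F(\cdot,u,Q),u,Q)$. By \eqref{mono}, $\cE(X_n-X')\le0$. Expanding again, we obtain $\cE(X-X')\le0$, that is,
$$2\big(Y-F(\cdot,u,Q),P-u\big)\le c\|P-u\|^2 .$$
Take $u=P-\tau v$ with $v\in\cV$, divide by $\tau$, and let $\tau\downarrow0$. This gives $Y=F(\cdot,P,Q)$. We have proved (a)$\Rightarrow$(b) and the assertion in setting (S2).

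\emph{Step 4: construction of the weight.} Clearly (b) implies (c). Assume (c). By Lemma \ref{L2}, there is $C_1\ge1$ such that
$$\E\int_0^T\big(|P|^2+|Q|^2+|D|\big)dt\le C_1\E\int_0^TD^+dt$$
for every $Y\in\cH$, in every finite dimension. By Lemma \ref{L3}, $n_f+\int|d_f|\le C_1\int d_f^+$ for every $f$. Let $\Pi=\{\rho\in L^\infty(0,T):1\le\rho\le C_1\}$, which is convex and weak$^*$ compact. Then
\begin{equation}\label{each}
\max_{\rho\in\Pi}\int_0^T\rho\,d_f\,dt=C_1\int_0^Td_f^+dt-\int_0^Td_f^-dt\ge n_f\qquad\text{for every }f .
\end{equation}

We claim that a single $\rho\in\Pi$ satisfies $\int\rho\,d_f\ge n_f$ for all $f$. By compactness it suffices to treat finitely many functions $f_1,\dots,f_r$. Suppose no $\rho$ works for all of them. Then the compact convex set $\{(\int\rho\,d_{f_i}-n_{f_i})_i:\rho\in\Pi\}$ misses $\R_+^r$. By separation, there are $a_i\ge0$ with
$$\sum_ia_i\Big(\int_0^T\rho\,d_{f_i}dt-n_{f_i}\Big)<0\qquad\text{for all }\rho\in\Pi .$$
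The function $f=(\sqrt{a_1}f_1,\dots,\sqrt{a_r}f_r)$ has $d_f=\sum a_id_{f_i}$ and $n_f=\sum a_in_{f_i}$. This contradicts \eqref{each} and proves the claim.

Now take $f(t,s)=\mathbf 1_E(s)\zeta(t)$, with $E$ a Borel set. By Fubini's theorem,
$$\int_E\Big\{\int_s^T\big[2\rho\,\zeta K\zeta-(c\rho+1)|K\zeta|^2\big]dt-(\theta\rho(s)+1)|\Lambda\zeta(s)|^2\Big\}ds\ge0 .$$
So the integrand is nonnegative for a.e. $s$. This holds simultaneously for $\zeta$ in a countable dense set, and then for all $\zeta$ by continuity. Since $1\ge\rho/C_1$, condition (W) holds with $\e=1/C_1$.
\end{proof}

\begin{remark}
Steps 2 and 3 adapt the monotone operator method for Hammerstein equations \cite{BB}. The separation in Step 4 is related to the lossless S-procedure of robust control \cite{MT}, where stability under all time-varying perturbations produces a multiplier. The stochastic ingredients are Lemmas \ref{L1} and \ref{L3}. The first uses the M-solution identity to split the energy into deterministic problems, one for each time $s$ at which noise enters. The second shows that random weights are never needed, even when $W$ is one-dimensional.
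\end{remark}

\subsection{The super-parabolicity condition for convolution kernels}

\begin{theorem}\label{T2}
Let {\rm(H2.2)} hold and let $c,\theta\ge0$. Then {\rm(W)} holds for every $T>0$ if and only if
\begin{equation}\label{SP}
\ell\text{ has finite energy}\qquad\text{and}\qquad\theta\kappa<1 .
\end{equation}
In that case, for each $T$, one can take $\rho(t)=e^{2\beta t}$ with any sufficiently large $\beta$.

Suppose that $\ell$ has finite energy. If $k(0+)=\infty$, then $\kappa=0$. If $k(0+)<\infty$, then $\ell(0+)$ exists and $\kappa=\ell(0+)^2/k(0+)$.
\end{theorem}

\begin{proof}
Fix $T$ and write $\kappa_\beta=\kappa_\beta(T)$. It is nonincreasing in $\beta$.

\emph{Step 1: $\kappa\le\kappa_\beta$.} Let $\zeta_\mu(t)=\mu e^{-(\beta+\mu)t}$ on $(0,T)$. As $\mu\to\infty$, the function $\hat\zeta_\mu(-\beta+i\omega)$ differs from $\mu/(\mu+i\omega)$ by $o(1)$ in $L^2(d\omega)$. Poisson's formula gives
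$$\frac1\pi\int_\R\re\hat k(\beta+i\omega)\frac{\mu^2}{\mu^2+\omega^2}d\omega=\mu\hat k(\beta+\mu).$$
By monotone convergence, $k(0+)$ exists and
\begin{equation}\label{k0}
k(0+)=\frac1\pi\int_\R\re\hat k(\beta+i\omega)\,d\omega\in(0,\infty].
\end{equation}
We also get
$$N_\beta(\zeta_\mu)^{1/2}=\big(\mu\hat k(\beta+\mu)\big)^{1/2}+o(1),\qquad \int_0^T\ell\zeta_\mu dt=\mu\hat\ell(\beta+\mu)+o(1).$$
Hence $\kappa\le\kappa_\beta$.

\emph{Step 2: if $\kappa_{\beta_1}<\infty$ for some $\beta_1$, then $\kappa_\beta\to\kappa$.} Identify $\zeta$ with the function $\omega\mapsto\hat\zeta(-\beta_1+i\omega)$. Let $\mathcal Z$ be the closure of $L^2(0,T)$ in $L^2\big(\pi^{-1}\re\hat k(\beta_1+i\omega)d\omega\big)$. By \eqref{N}, the map $\zeta\mapsto\int_0^T\ell\zeta\,dt$ extends to a bounded functional $l$ on $\mathcal Z$.

For $\beta\ge\beta_1$ choose $\zeta^\beta\in L^2(0,T)$ with $N_\beta(\zeta^\beta)\le1$ and $l(\zeta^\beta)^2\ge\kappa_\beta-1/\beta$. These elements lie in the unit ball of $\mathcal Z$. Along a sequence $\beta\to\infty$ they converge weakly to some $\zeta^\infty$, and $\lim\kappa_\beta=l(\zeta^\infty)^2$.

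By \eqref{point} and Cauchy's estimate, the derivative of the entire function $\hat\zeta^\beta$ is $O(\beta^{-1/2})$ on $|\lambda|\le\beta/4$. The weight defining $\mathcal Z$ is continuous and positive. Therefore $\zeta^\infty$ is a constant function $m$, which is real because each $\zeta^\beta$ is real.

If $k(0+)=\infty$, then \eqref{k0} forces $m=0$. So $\lim\kappa_\beta=0$, and $\kappa=0$ by Step 1.

If $k(0+)<\infty$, then $m^2k(0+)\le1$. The functions $\zeta_\mu$ of Step 1, taken with $\beta=\beta_1$, converge in $\mathcal Z$ to the constant $1$. So $\ell(0+)$ exists and equals $l(1)$. Thus
$$\lim\kappa_\beta=m^2\ell(0+)^2\le\ell(0+)^2/k(0+)=\kappa,$$
and Step 1 gives equality.

\emph{Step 3: sufficiency.} Assume \eqref{SP}, and choose $\e>0$ with $\theta'\kappa<1$. By Step 2, $\theta'\kappa_\beta+c'/(2\Phi_*(\beta))\le1$ for all large $\beta$. With \eqref{gain}, this gives
\begin{equation}\label{Wexp}
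N_\beta(\zeta)\ge c'\int_0^Te^{2\beta t}|K\zeta|^2dt+\theta'\Big(\int_0^T\ell\zeta\,dt\Big)^2 .
\end{equation}
Apply this to $\zeta(s+\cdot)$, extended by zero, and multiply by $e^{2\beta s}$. The result is \eqref{W} with $\rho=e^{2\beta t}$.

\emph{Step 4: necessity.} Let (W) hold on $[0,T+1]$ with weight $\rho$. Fix $s\in[0,T]$ and $\zeta\in L^2(0,T)$. For a.e. $r\in(0,1)$, apply \eqref{W} to $\zeta(\cdot-r)$ at the point $s+r$, and integrate in $r$. This gives \eqref{W} on $[0,T]$, for every $s$, with the Lipschitz weight $\bar\rho(t)=\int_0^1\rho(t+r)dr$.

For large $\beta$, the function $\phi=e^{2\beta t}/\bar\rho$ is nondecreasing. Use \eqref{ibp} at $s=0$, with $G\ge0$ the left side of \eqref{W} for the weight $\bar\rho$. It gives \eqref{Wexp}. Hence $\theta'\kappa_\beta\le1$, and $\theta\kappa<1$ by Step 1. Since $T$ is arbitrary, $\ell$ has finite energy.
\end{proof}

\begin{remark}
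(i) The derivation of \eqref{Wexp} in Step 4 uses no positivity of $k$. So for arbitrary convolution kernels, if (W) holds for all $c$ and $T$, then $N_\beta(\zeta)\ge c\int_0^Te^{2\beta t}|K\zeta|^2dt$ for large $\beta$. This is the finite horizon form of the positivity assumed in (H2.2).

(ii) Step 2 is an elementary relative of the description of germ fields of stationary Gaussian processes by Levinson--McKean \cite{LM}.
\end{remark}

Terminal values in $H$ can be included, as in the theory without memory.

\begin{corollary}\label{C1}
Assume {\rm(H2.2)}, {\rm(H3.1)} and \eqref{SP}, and let $\xi\in L^2_{\mathcal F_T}(\Omega;H)$. There is a unique $(Y,P,Q)\in\cV^*\times\cV\times\cG$ with
$$P(t)=\E_t\Big[\xi+\int_t^Tk(s-t)Y(s)ds\Big],\qquad Q=\cQ Y,\qquad Y=F(\cdot,P,Q).$$
\end{corollary}

\begin{proof}
Use the weight $\rho=e^{2\beta t}$. Let $\xi_n$ be simple $V$-valued random variables converging to $\xi$ in $L^2(\Omega;H)$, and put $\psi_n(t)=\E_t\xi_n$. Then $\psi_n\in\cV$. By Remark \ref{shift} and Theorem \ref{T1}, there is a solution $(Y_n,P_n,Q_n)$ with terminal value $\xi_n$. Put $I_n=2(Y_n,\cP Y_n)$.

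By \eqref{N}, the substitution $\zeta\mapsto e^{\beta(T-2t)}\zeta(T-t)$ preserves $N_\beta$. So \eqref{point} at $\lambda=0$ gives $(\int_0^T\rho\zeta\,dt)^2\le CN_\beta(\zeta)$. Apply this pathwise to $Y\in\cH$. Since $(Y,\psi_n)=\E\la\int_0^T\rho Y\,dt,\xi_n\ra$, we get $(Y,\psi_n)^2\le C\,(Y,\cP Y)$, with $C$ independent of $n$. The approximation in Lemma \ref{L1} extends this bound to $Y=Y_n$. By \eqref{coer},
$$I_n+\delta\,\E\int_0^T\rho\|P_n\|_V^pdt\le C+CI_n^{1/2}+c\|P_n\|^2+\theta\|Q_n\|^2 .$$
By \eqref{EI}, the sum of the last two terms is at most $qI_n+C$ for some $q<1$. So the solutions are bounded in $\cV^*\times\cV\times\cG$.

A weak limit $(Y_0,P_0,Q_0)$ satisfies $P_0(t)=\E_t\xi+\cP Y_0(t)$ and $Q_0=\cQ Y_0$. The problem is therefore equivalent to \eqref{main} for $Y-Y_0$, with the shifted generator of Remark \ref{shift}. Theorem \ref{T1} applies to it.
\end{proof}

\subsection{Ill-posedness}

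When \eqref{SP} fails, more than the particular estimate \eqref{est} can be lost.

\begin{proposition}\label{P1}
Let {\rm(H2.2)} hold.
\begin{itemize}
\item[\rm(i)] Let $\theta>0$ and $1<\theta\kappa\le\infty$. For every $T$ there are a Hilbert triple and a generator $F=w(t)-Ay+Bz$, with constant deterministic $A$ and $B$, which satisfies {\rm(H3.1)} with $c=0$, $p=2$, and for which \eqref{main} has no adapted M-solution.
\item[\rm(ii)] Suppose that $\kappa_\beta(T_0)=\infty$ for all $\beta$, and let $T>T_0$. Consider the generators $F=w(t)-A(t)y$ in all finite dimensions, where $w\in\cH$ and $A$ is a bounded progressive matrix process with $\la Ay,y\ra\ge0$. There is no constant $C$ such that all their solutions satisfy $\|Q\|_{\cG}\le C\|w\|_{\cH}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Set $\ell=0$ beyond $T$, and in this proof let $\hat\ell$ be its full Laplace transform. Choose $\theta_1\in(0,\theta)$ with $\theta_1\kappa>1$. Let $\mu_j\to\infty$ realize the upper limit in \eqref{kappa}, and put $a_j=\Phi(\mu_j)$ and $b_j=\sqrt{2\theta_1a_j}$. Let $H$ be the space of square summable sequences, with $\|y\|_V^2=\sum a_jy_j^2$. For $w\in\cV^*$ define
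$$F(t,y,z)_j=w_j(t)-a_jy_j+b_j(ze)_j .$$
Since $2b_j(ze)_jy_j\le\theta(ze)_j^2+2(\theta_1/\theta)a_jy_j^2$, assumption (H3.1) holds.

Let $x_j$ solve $x_j+a_jk*x_j=\ell$. Because $|1+a_j\hat k|\ge1$ on $\re\lambda\ge\beta_0$, the functions $e^{-\beta_0t}x_j$ are bounded in $L^2(\R_+)$. Also $\hat x_j(\mu_j)=\hat\ell(\mu_j)/2$. Thus, for each $r>0$,
$$\tfrac12|\hat\ell(\mu_j)|\le(2\mu_j)^{-1/2}\|x_j\|_{L^2(0,r)}+C_re^{-r\mu_j}.$$
Multiply by $2\sqrt{\mu_ja_j}=O(\mu_j)$. We obtain
\begin{equation}\label{big}
\liminf_{j\to\infty}\ b_j^2\int_0^rx_j^2\,dt\ge\theta_1\kappa>1\qquad\text{for every }r>0 .
\end{equation}

On $L^2_\F(0,T;\R)$ define $S_jg(t)=\int_0^tx_j(t-s)g(s)dW_e(s)$. Exponential weights show that $S_j$ has spectral radius zero. The processes $S_j^n\mathbf 1$ lie in different Wiener chaoses. Hence, for every $n\ge1$,
$$\E\int_0^T\big|(I-b_jS_j)^{-1}\mathbf 1\big|^2dt\ge b_j^{2n}\,\E\int_0^T|S_j^n\mathbf 1|^2dt\ge\frac T2\Big(b_j^2\int_0^{T/(2n)}x_j^2\,dt\Big)^n .$$
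By \eqref{big}, the operator norms of $(I-b_jS_j^*)^{-1}$ tend to infinity. So there is $w\in\cV^*$ for which the sequence $\big((I-b_jS_j^*)^{-1}w_j\big)_j$ is not in $\cV^*$.

Suppose that a solution exists for this $w$, and put $v_j=Y_j+a_jP_j$. Then $v\in\cV^*$. From \eqref{dual} and the equation for $x_j$ we get $(Qe)_j=S_j^*v_j$. Hence $(I-b_jS_j^*)v_j=w_j$, which is a contradiction.

(ii) Take $c=\theta=0$. Let $T_1=(T+T_0)/2$, and let $\chi\neq0$ be smooth with compact support in $(0,T_1-T_0)$. Let $\zeta$ be bounded and supported in $(0,T_0)$, with $N_{\beta_0+1}(\zeta)\le1$. By assumption and density, $|\int\ell\zeta\,dt|$ can be made arbitrarily large.

Put $f(t,s)=\chi(s)\zeta(t-s)$. Then $f$ and $Kf$ are bounded and vanish for $t>T_1$, and
$$q_f(t)=\chi(t)\int_0^{T_0}\ell\zeta\,dr,\qquad d_f(t)=2\int_0^{T_0}\chi(t-r)^2\,\zeta(r)K\zeta(r)\,dr .$$
Let $G(r)=2\int_r^{T_0}e^{2\beta_0u}\zeta K\zeta\,du\ge0$. Use \eqref{ibp} first with $\phi(r)=\chi(t-r)^2e^{-2\beta_0r}$, and then with $\phi(r)=e^{2r}$. This gives
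$$|d_f(t)|\le C\Big(G(0)+\int_0^{T_0}G\,dr\Big)\le CN_{\beta_0+1}(\zeta)\le C,$$
with $C$ independent of $\zeta$. By Lemma \ref{L3}, there is a process with $|Q|=|q_f|$ whose defect $D_1$ vanishes for $t>T_1$ and has $L^2$ norm bounded independently of $\zeta$.

Append the deterministic coordinate $Y^0(t)=M_0\sigma_1(T-t)$, with $\sigma_1$ from \eqref{deconv}. Then $P^0(t)=M_0\varphi_1(T-t)$ is positive on $[0,T)$. Fix $M_0$ so that $P^0\ge1$ on $[0,T_1]$. For the enlarged process, $P\ne0$ a.e. and $D^+/|P|\le2|Y^0|+|D_1|$. Lemma \ref{L2} now gives a generator of the stated form whose free term is bounded in $\cH$ independently of $\zeta$. But $\|Q\|_\cG$ is arbitrarily large.
\end{proof}

\section{Examples}

We begin with kernels that satisfy (H2.2).

\begin{example}
A nonzero completely positive kernel has $\hat k=1/\Phi$ with $\Phi$ a Bernstein function \cite[Section 4]{Pr}. The L\'evy--Khintchine formula gives $\re\Phi(\lambda)\ge\Phi(\re\lambda)$, and $\Phi(\beta)\to\infty$ because $\hat k(\beta)\to0$. So $k$ satisfies (H2.2). This class contains all nonzero locally integrable completely monotone kernels.

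Next, let $k$ be locally absolutely continuous, with $k(0)>0$ and $k'$ of bounded variation on $\R_+$. Then $\Phi(\lambda)=\lambda/k(0)+O(1)$, and $k$ again satisfies (H2.2). This covers the increasing viscoelastic kernels $k_0+k_1t$ and $k_0+k_1(1-e^{-t})$ with $k_0,k_1>0$.
\end{example}

\begin{example}\label{ex2}
Assume (H2.2). We evaluate \eqref{SP} in three cases.
\begin{itemize}
\item[(i)] Let $\ell=1$, as for the evolutionary integral equations of \cite{WZ}. Finite energy follows from \eqref{point}. So \eqref{SP} is equivalent to $\theta<k(0+)$.

\item[(ii)] Let $\ell=k$, the diagonal case. Then $\kappa=k(0+)$. If this is finite, then \eqref{N}, \eqref{k0} and the Cauchy--Schwarz inequality give $\kappa_\beta\le k(0+)$. So \eqref{SP} holds exactly when $k(0+)<\infty$ and $\theta k(0+)<1$.

\item[(iii)] Let $k=t^{\alpha-1}/\Gamma(\alpha)$ and $\ell=t^{\gamma-1}/\Gamma(\gamma)$, where $0<\alpha<1$ and $\gamma>1/2$. Then $\re\hat k(\lambda)\ge\cos(\pi\alpha/2)|\lambda|^{-\alpha}$, so
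$$\kappa_\beta\le C\int_\R|\beta+i\omega|^{\alpha-2\gamma}d\omega .$$
This is finite when $2\gamma>1+\alpha$. If $2\gamma\le1+\alpha$, then $\kappa\ge1$ while $k(0+)=\infty$, so $\ell$ does not have finite energy. Thus, for every $\theta$, condition \eqref{SP} is equivalent to $2\gamma>1+\alpha$.
\end{itemize}
The exponent in (iii) also limits the gradient noise admitted for forward equations in \cite{KKL}. If $2\gamma<1+\alpha$, then $\kappa=\infty$, and Proposition \ref{P1}(i) applies for every $\theta>0$. This includes $\gamma=\alpha$, which corresponds to the Caputo evolution equation in \cite{WZ}.
\end{example}

Here are two nonlinear equations.

\begin{example}
Let $\mathcal O\subset\R^d$ be a bounded domain, and take $U=\R^m$, $H=L^2(\mathcal O)$ and $V=W_0^{1,p}(\mathcal O)$. Consider
$$F(t,y,z)=\dv\Big(a(t,x)|\nabla y|^{p-2}\nabla y+A(t,x)\nabla y+\sigma(t,x,z(x))\Big)+w(t),\qquad w\in\cV^* .$$
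The coefficients are random, progressive and merely measurable. Assume that $a$ lies between two positive constants, and that $A$ is bounded with $Av\cdot v\ge\nu|v|^2$ for some $\nu>0$. Assume that $\sigma$ is $L$-Lipschitz in $z$ and vanishes at $z=0$. Then (H3.1) holds with $c=0$ and $\theta=L^2/(2\nu)$. Under (H2.2) with $\ell=1$, Corollary \ref{C1} gives a unique solution for every terminal value in $L^2_{\mathcal F_T}(\Omega;H)$, provided that
$$L^2<2\nu\,k(0+).$$
For $k=1$ this is the classical super-parabolicity condition. For $k(0+)=\infty$ it holds for every $L$.

For the porous medium equation, take $V=L^p(\mathcal O)$, $H=H^{-1}(\mathcal O)$ and $F=\Delta(|y|^{p-2}y)+g(t,y,z)$. Here $g$ is progressive and uniformly Lipschitz from $H\times\HS$ to $H$, with $g(\cdot,0,0)\in\cH$. Then $\theta>0$ can be taken arbitrarily small by enlarging $c$. So, under (H2.2), finite energy of $\ell$ suffices.
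\end{example}

The last example applies Theorem \ref{T1} to the doubly singular kernel of \cite{WZ}, which is not of convolution type.

\begin{example}
Let $k(t,s)=(s-t)^{-\alpha}t^{-\tau}$ and $\ell=1$, where $0<\alpha<1/2$ and $0\le\tau<1/2$. All these kernels are admissible in the Lipschitz theory of \cite{WZ}. We show that \emph{{\rm(W)} holds for all $c,\theta$ if $\tau<\alpha$, and for no $c,\theta$ if $\tau>\alpha$.} Write $u(t)=\int_t^T(s-t)^{-\alpha}\zeta(s)ds$, so that $K\zeta=t^{-\tau}u$.

Let $\tau>\alpha$. Take $\zeta=\mathbf 1_{(T/2,T)}-\eta r^{\alpha-1}\mathbf 1_{(0,r)}$, with $\eta>0$ small and fixed. On $(0,r)$, the function $u$ exceeds a positive constant independent of $r<T/2$. For any weight as in (W), it follows that
$$\int_0^T\rho\,\zeta K\zeta\,dt\le C-C^{-1}r^{\alpha-\tau}\to-\infty\qquad(r\downarrow0).$$
So (W) fails.

Let $\tau<\alpha$. In the variable $\log t$, the map $t^{1-(\alpha+\tau)/2}\zeta\mapsto t^{(\alpha-\tau)/2}u$ is a backward convolution with kernel
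$$m(r)=e^{-(\alpha-\tau)r/2}(1-e^{-r})^{-\alpha}.$$
This kernel is integrable and completely monotone. Hence $\re\hat m\ge|\hat m|^2/\|m\|_{L^1}$ on the imaginary axis. Plancherel's theorem, applied to $\zeta\mathbf 1_{(s,T)}$, and \eqref{ibp} give
\begin{equation}\label{hardy}
\int_s^T\phi\,t^{-\tau}\zeta u\,dt\ge\|m\|_{L^1}^{-1}\int_s^T\phi\,t^{\alpha-\tau-1}u^2dt,\qquad s>0,
\end{equation}
for every nonnegative nondecreasing $\phi\in C^1(0,T]$.

Put $I=\int_s^Te^{2\beta t}\zeta K\zeta\,dt$. Taking $\phi=e^{2\beta t}$ in \eqref{hardy} gives a first lower bound for $I$. For a second one, fix $\tau'\in(\tau,\alpha)$, and fix $\eta>0$ so small that $t^{\tau'-\tau}-\eta t^{\tau'}$ increases on $(0,T]$. Apply \eqref{hardy} with $\tau'$ in place of $\tau$ and $\phi=e^{2\beta t}(t^{\tau'-\tau}-\eta t^{\tau'})$. Then apply Theorem \ref{T2} to the convolution kernels $t^{-\alpha}$ and $1$. For any $M$ and all large $\beta$, we obtain
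$$I\ge\eta\int_s^Te^{2\beta t}\zeta u\,dt\ge M\int_s^Te^{2\beta t}u^2dt+Me^{2\beta s}\Big(\int_s^T\zeta\,dt\Big)^2 .$$
Since $\alpha+\tau<1$, we have $t^{-2\tau}\le\eta't^{\alpha-\tau-1}+C_{\eta'}$ for every $\eta'>0$. Adding the two lower bounds for $I$ gives (W).
\end{example}

\section{Concluding remark}

For equations of the form \eqref{main}, one deterministic weighted inequality decides whether monotonicity gives well-posedness with a uniform energy estimate. For convolution kernels satisfying (H2.2), it reduces to a regularity condition on $\ell$ and an inequality between the values of the kernels at the origin.

Three questions are not settled here. The first is whether polynomial growth can be allowed for all kernels satisfying (W). The main obstacle is the approximation in Lemma \ref{L1}. The second is the correct criterion in a fixed finite dimension, since our proof of necessity lets the dimension grow. The third is whether monotone generators can also depend on $Z(t,s)$ for $s>t$.

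\begin{thebibliography}{99}

\bibitem{AGY} V.~Anh, W.~Grecksch, J.~Yong, \emph{Regularity of backward stochastic Volterra integral equations in Hilbert spaces}, Stoch. Anal. Appl., 29 (2011), 146--168.

\bibitem{AM} J.~A.~Asadzade, N.~I.~Mahmudov, \emph{Singular mean-field backward stochastic Volterra integral equations in infinite dimensional spaces}, arXiv:2411.19433.

\bibitem{B} A.~Bensoussan, \emph{Stochastic maximum principle for distributed parameter systems}, J. Franklin Inst., 315 (1983), 387--406.

\bibitem{BB} H.~Brezis, F.~E.~Browder, \emph{Nonlinear integral equations and systems of Hammerstein type}, Adv. Math., 18 (1975), 115--147.

\bibitem{GLS} G.~Gripenberg, S.-O.~Londen, O.~Staffans, \emph{Volterra integral and functional equations}, Cambridge University Press, 1990.

\bibitem{H21} Y.~Hamaguchi, \emph{Infinite horizon backward stochastic Volterra integral equations and discounted control problems}, ESAIM Control Optim. Calc. Var., 27 (2021), 47 pp.

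\bibitem{H25} Y.~Hamaguchi, \emph{Global maximum principle for optimal control of stochastic Volterra equations with singular kernels: An infinite dimensional approach}, arXiv:2503.07514.

\bibitem{HP} C.~Hern\'andez, D.~Possama\"i, \emph{A unified approach to well-posedness of type-I backward stochastic Volterra integral equations}, Electron. J. Probab., 26 (2021), 35 pp.

\bibitem{KKL} I.~Kim, K.-H.~Kim, S.~Lim, \emph{A Sobolev space theory for stochastic partial differential equations with time-fractional derivatives}, Ann. Probab., 47 (2019), 2087--2139.

\bibitem{KR} N.~V.~Krylov, B.~L.~Rozovskii, \emph{Stochastic evolution equations}, J. Soviet Math., 16 (1981), 1233--1277.

\bibitem{LM} N.~Levinson, H.~P.~McKean, \emph{Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise}, Acta Math., 112 (1964), 99--143.

\bibitem{Lin} J.~Lin, \emph{Adapted solution of a backward stochastic nonlinear Volterra integral equation}, Stoch. Anal. Appl., 20 (2002), 165--183.

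\bibitem{LRS1} W.~Liu, M.~R\"ockner, J.~L.~da Silva, \emph{Quasi-linear (stochastic) partial differential equations with time-fractional derivatives}, SIAM J. Math. Anal., 50 (2018), 2588--2607.

\bibitem{LRS2} W.~Liu, M.~R\"ockner, J.~L.~da Silva, \emph{Strong dissipativity of generalized time-fractional derivatives and quasi-linear (stochastic) partial differential equations}, J. Funct. Anal., 281 (2021), 109135.

\bibitem{MR} A.~M.~M\'arquez-Dur\'an, J.~Real, \emph{Some results on nonlinear backward stochastic evolution equations}, Stoch. Anal. Appl., 22 (2004), 1273--1293.

\bibitem{MT} A.~Megretski, S.~Treil, \emph{Power distribution inequalities in optimization and robustness of uncertain systems}, J. Math. Systems Estim. Control, 3 (1993), 301--319.

\bibitem{NS} J.~A.~Nohel, D.~F.~Shea, \emph{Frequency domain methods for Volterra equations}, Adv. Math., 22 (1976), 278--304.

\bibitem{Par} E.~Pardoux, \emph{BSDEs, weak convergence and homogenization of semilinear PDEs}, in: Nonlinear Analysis, Differential Equations and Control, Kluwer, 1999, 503--549.

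\bibitem{Pr} J.~Pr\"uss, \emph{Evolutionary integral equations and applications}, Birkh\"auser, 1993.

\bibitem{WZ} T.~Wang, M.~Zheng, \emph{Singular backward stochastic Volterra integral equations in infinite dimensional spaces}, arXiv:2312.04094.

\bibitem{WZh} Z.~Wang, X.~Zhang, \emph{Non-Lipschitz backward stochastic Volterra type equations with jumps}, Stoch. Dyn., 7 (2007), 479--496.

\bibitem{Y06} J.~Yong, \emph{Backward stochastic Volterra integral equations and some related problems}, Stochastic Process. Appl., 116 (2006), 779--795.

\bibitem{Y08} J.~Yong, \emph{Well-posedness and regularity of backward stochastic Volterra integral equations}, Probab. Theory Relat. Fields, 142 (2008), 21--77.

\bibitem{Z} E.~Zeidler, \emph{Nonlinear functional analysis and its applications II/B}, Springer, 1990.

\end{thebibliography}
\end{document}
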